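\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\numberwithin{equation}{section}

\title[Optimal Complexity under Local Conditions]{Optimal Complexity of a Regularized Newton Method under Local Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
R. Polyak's complexity bound for the damped regularized Newton method rests on conditions near the minimizer, yet it contains constants that describe the function far from it.

We remove these constants. Let a convex function have a Hessian with condition number $\kappa$ at the minimizer, and let the initial distance be $\rho$ radii of the Newton area. Our method enters this area after $O(\rho^2+\sqrt{\kappa}\,\rho^{3/2})$ steps and then converges quadratically. Outside the area only convexity is used.

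The bound is optimal up to an absolute constant, even for randomized methods with derivatives of all orders. If a global condition number $Q$ is also given, the exact order of complexity is $\min\{\rho^2+\sqrt{\kappa}\,\rho^{3/2},\sqrt{Q\rho}\}$.
\end{abstract}

\maketitle

\section{Introduction}

Close to a nondegenerate minimizer $x^*$, each step of Newton's method doubles the number of correct digits. Almost all the work is therefore spent on reaching this neighborhood, the Newton area.

For self-concordant functions this work was estimated by Yu. Nesterov and A. Nemirovski (see \cite{NN94}).

R. Polyak considered convex $f\in C^2$ with $\nabla^2f(x^*)\succeq mI$, whose Hessian is $M$-Lipschitz near $x^*$ (see \cite{P09}, \cite{P17}). The main theorem of \cite{P17} states that his damped regularized Newton method (DRNM) enters the ball $B(x^*,\delta)$, $\delta=\frac23\frac{m}{M+2L}$, within
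\begin{equation}\label{polyak}
13.5\,\frac{L^2(M+2L)^3}{(m_0m)^3}\,(1+r_0)\,(f(x_0)-f(x^*))
\end{equation}
steps. Here $m_0\le m$, the constant $L$ bounds the Hessian on the initial sublevel set, and $r_0$ is the radius of this set about $x^*$.

To compare bounds, let $\nabla^2f(x^*)\preceq\ell I$, let $\delta\le m/M$ be the radius of the target ball, and put
$$\kappa=\ell/m,\qquad Q=L/m,\qquad \rho=\|x_0-x^*\|/\delta .$$
The number \eqref{polyak} is at least $\frac43Q^2\rho^2$. The local conditions put no limit on $Q$.

Much faster regularized Newton methods are known today. For a globally Lipschitz Hessian, gradient regularization attains the rate $O(k^{-2})$ of the cubic method \cite{NP06} (see \cite{Mi23}, \cite{DN24}), and Newton's method can be accelerated (see \cite{Do26} and references therein). The optimal rate is $O(k^{-7/2})$ (see \cite{ASS19}, \cite{CHJJS22}, \cite{KG22}); it was recently extended to a generalized smoothness condition \cite{Ag26}. For a globally Lipschitz gradient, the restarted fast gradient method \cite{NN85} reaches the Newton area in $O(\sqrt{Q\rho})$ steps. All these results, as well as the mixed global and local bounds of \cite{FMVS25}, need quantitative smoothness along the way to $x^*$.

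The closest earlier results come from nonsmooth optimization. The error of Nesterov's normalized subgradient method depends only on the growth of $f$ around $x^*$ (see \cite[Section 3.2]{Ne18}, and \cite{Gr19}, \cite{MRVS25} for later developments). In our setting it gives $O(\kappa\rho^2)$ steps, and $O(\rho^2+\kappa\rho)$ with restarts. B. Goujaud, A. Taylor and A. Dieuleveut showed that a quadratic upper bound at $x^*$ alone does not allow acceleration (see \cite{GTD22}). We know of no dimension-free bound that depends on $\kappa$ and $\rho$ only and is sublinear in $\kappa$.

Our goal is to find the best bound of this kind.

First, we keep the regularized Newton step and replace damping by an averaged momentum step. The resulting momentum regularized Newton method (MRNM) finds an $\varepsilon$-approximation of $x^*$ in
$$O\bigl(\rho^2+\sqrt{\kappa}\,\rho^{3/2}\bigr)+\lceil\log_2\log_2(\delta/\varepsilon)\rceil$$
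steps. Thus the accelerated factor $\sqrt\kappa$ is attained, although $f$ may be nonsmooth at every point the method visits outside the Newton area.

Then we prove that no method has a better dimension-free bound for reaching this area. If $Q$ is available too, the better of the MRNM and the restarted fast gradient method is optimal.

Two observations drive the analysis. The gradients taken in a small ball far from $x^*$ are approximate subgradients in a translated ball inside the Newton area, where $f$ is almost quadratic. The error can be large, but then the gradient has a large component along the translation, which is progress toward $x^*$.

Fast gradient methods are known to accumulate such errors (see \cite{DGN14}). The second observation is that, for a quadratic model, a rescaled and averaged momentum recursion loses no more than this progress pays for.

\section{Regularized Newton Step}

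Let $f:\Rn\to\RR$ be convex and twice continuously differentiable, with a minimizer $x^*$. We write $(\cdot,\cdot)$ for the inner product and $B(x,r)$ for a closed Euclidean ball. We assume that
\begin{equation}\label{A1}
mI\preceq A:=\nabla^2f(x^*)\preceq\ell I,\qquad m>0,
\end{equation}
and that for some $0<\delta\le m/M$
\begin{equation}\label{A2}
\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|,\qquad x,y\in B(x^*,\delta).
\end{equation}
We call $B(x^*,\delta)$ the Newton area. Increasing $M$ if necessary, we take $M=m/\delta$ in the method and in the proofs. From now on $\kappa=\ell/m$, and $\rho\ge1$ is any number with $\|x_0-x^*\|\le\rho\delta$.

\begin{example}
Let $mI\preceq A\preceq \ell I$ and
$$f(x)=\tfrac12(Ax,x)+\sum_i\max\{0,(a_i,x)-b_i\}^3,\qquad b_i\ge\delta\|a_i\|.$$
Conditions \eqref{A1} and \eqref{A2} hold with $x^*=0$, whatever the number and the scale of the penalty terms. By scaling these terms one can make $f(x_0)$ and the Lipschitz constants of $\nabla f$ and $\nabla^2f$ on the sublevel set arbitrarily large, with $\kappa$ and $\rho$ fixed.
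\end{example}

Fix $0\le\nu\le M/\ell$. The regularized Newton step is
\begin{equation}\label{RN}
\cN(x)=x-H(x)^{-1}\nabla f(x),\qquad H(x)=\nabla^2f(x)+\nu\|\nabla f(x)\|I .
\end{equation}
If $H(x)$ is singular, we set $\cN(x)=x$.

The choice $\nu=0$ gives the classical step. The choice $\nu=1$ gives the step of \cite{P09}; it is admissible when $\delta\le m/\ell$, in particular for the radius used in \eqref{polyak}.

\section{Local Quadratic Convergence}

The material of this section is standard (see \cite{Ne18}, \cite{P17}). We need it with a test that can be applied at any point of $\Rn$.

On $B(x^*,\delta/16)$ we have $\frac{15}{16}mI\preceq\nabla^2f\preceq\frac{17}{16}\ell I$. Along a ray from $x^*$, both the derivative of $f$ and the quotient $(f(x)-f(x^*))/\|x-x^*\|$ are nondecreasing. Therefore
\begin{equation}\label{gradlow}
\|\nabla f(x)\|\ge\tfrac{15}{16}m\min\{\|x-x^*\|,\delta/16\},\qquad x\in\Rn,
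\end{equation}
and
\begin{equation}\label{growth}
f(x)-f(x^*)\ge\tfrac1{64}m\delta\|x-x^*\|\qquad\text{if }\|x-x^*\|\ge\delta/16 .
\end{equation}

\begin{theorem}\label{Tlocal}
Let \eqref{A1} and \eqref{A2} hold.
\begin{enumerate}
\item[1.] If $\Delta=\|x-x^*\|\le\delta/16$, then
$$\|\cN(x)-x^*\|\le2\Delta^2/\delta,\qquad \|\nabla f(\cN(x))\|\le2M\Delta^2\le m\delta/128 .$$
\item[2.] If $z\in\Rn$ satisfies
\begin{equation}\label{test}
\|\nabla f(z)\|\le m\delta/32,
\end{equation}
then
$$\|z-x^*\|\le\frac2m\|\nabla f(z)\|\le\frac{\delta}{16},\qquad
\|\nabla f(\cN(z))\|\le\frac{4}{m\delta}\|\nabla f(z)\|^2 .$$
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\hat x=\cN(x)$ and $\mu=\nu\|\nabla f(x)\|\le\frac{17}{16}M\Delta$. From
$$H(x)(\hat x-x^*)=\nabla^2f(x)(x-x^*)-\nabla f(x)+\mu(x-x^*)$$
and \eqref{A2} we get
$$\|\hat x-x^*\|\le\frac{16}{15m}\Bigl(\frac12+\frac{17}{16}\Bigr)M\Delta^2\le\frac{2\Delta^2}{\delta}\le\frac\Delta8 .$$
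Hence $\|\hat x-x\|\le\frac98\Delta$. Since $\nabla f(x)+\nabla^2f(x)(\hat x-x)=-\mu(\hat x-x)$,
$$\|\nabla f(\hat x)\|\le\mu\|\hat x-x\|+\tfrac M2\|\hat x-x\|^2\le\tfrac{153+81}{128}M\Delta^2\le2M\Delta^2 .$$

2. By \eqref{gradlow} and \eqref{test}, $\min\{\|z-x^*\|,\delta/16\}\le\delta/30$. So the minimum equals $\|z-x^*\|$, and $\|z-x^*\|\le\frac{16}{15m}\|\nabla f(z)\|$. It remains to apply part 1.
\end{proof}

In particular, if $z_0$ satisfies \eqref{test} and $z_{s+1}=\cN(z_s)$, then
\begin{equation}\label{double}
\|\nabla f(z_s)\|\le\tfrac14m\delta\,8^{-2^s},\qquad s\ge0 .
\end{equation}

\section{Gradients Away from the Minimizer}

Put $r=\delta/128$. In this section and the next one we fix a point $x$ such that $e=x-x^*$ satisfies $\|e\|\ge8r$.

As $\lambda$ runs from $0$ to $\infty$, the norm of $A(A+\lambda I)^{-1}e$ decreases continuously from $\|e\|$ to $0$. Choose $\lambda>0$ so that
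$$y=A(A+\lambda I)^{-1}e\quad\text{has norm }4r,$$
and let $p=e-y$. Then
\begin{equation}\label{split}
Ap=\lambda y,\qquad \|p\|\ge\|e\|/2\ge4r,\qquad 4r\lambda=\|Ap\|\ge m\|p\| .
\end{equation}

The translation by $-p$ carries $B(x,r)$ into the Newton area. The next lemma carries the gradients along with it. Its first step is the transportation formula for approximate subgradients (see \cite{HL93}). The vectors $y$ and $p$ appear only in the analysis.

\begin{lemma}\label{Lshift}
Let $\|u\|\le r$ and $g=\nabla f(x-u)$. For every $v$ with $\|y-v\|\le5r$,
\begin{equation}\label{key}
(g,p)+\bigl(g-A(y-u),v\bigr)+\tfrac12(Av,v)\ge mr\|e\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $z=y-u$. Then $x-u=x^*+z+p$, $\|z\|\le5r$ and $\|z-v\|\le6r$. Convexity gives
\begin{align*}
f(x^*+z-v)&\ge f(x-u)-(g,p+v),\\
f(x-u)&\ge f(x^*+z)+(\nabla f(x^*+z),p).
\end{align*}
Adding these inequalities, we obtain
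$$(g,p+v)\ge(\nabla f(x^*+z),p)+f(x^*+z)-f(x^*+z-v).$$
The right-hand side involves only points of the Newton area. By Taylor's formula at $x^*$ and \eqref{A2}, it is at least
$$(Az,p)+(Az,v)-\tfrac12(Av,v)-\tfrac{25}2Mr^2\|p\|-\tfrac{125+216}{6}Mr^3 .$$
Since $\|p\|\ge4r$, the two remainder terms total at most $27Mr^2\|p\|\le mr\|p\|$. By \eqref{split},
$$(Az,p)=\lambda(y-u,y)\ge12\lambda r^2\ge3mr\|p\| .$$
So the left-hand side of \eqref{key} is at least $2mr\|p\|\ge mr\|e\|$.
\end{proof}

\section{Averaged Momentum Direction}

We now use gradients from $B(x,r)$ to build a direction along which the distance to $x^*$ decreases.

Let $U_{-1}=U_0=0$, and for $t=0,1,\dots$ let
\begin{equation}\label{rec}
\begin{gathered}
\omega_t=\max\{1,\|U_0\|/r,\dots,\|U_t\|/r\},\qquad g_t=\nabla f(x-U_t/\omega_t),\\
U_{t+1}=2U_t-U_{t-1}+\ell^{-1}\omega_tg_t .
\end{gathered}
\end{equation}
While $\omega_t=1$, this is B. Polyak's heavy ball method \cite{BP64} without friction. Afterwards the nondecreasing weights $\omega_t$ shrink the displacement and the velocity together, so that all test points stay in $B(x,r)$. Define
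$$\Omega_N=\sum_{t=0}^N\omega_t,\qquad D_N=U_N+2\sum_{t=0}^{N-1}U_t,\qquad d_N=\frac{D_N}{2\Omega_N}.$$
Since $\|U_t\|\le r\omega_t$, we have $\|d_N\|\le r$.

The spectral analysis of momentum and averaging on quadratic functions is well known (see, for example, \cite{FB15}). Here averaging produces the Fej\'er kernel, whose nonnegativity lets us apply Lemma \ref{Lshift}.

\begin{lemma}\label{Lavg}
Let $1\le T\le N$, $s=N-T+1$ and $\|\xi\|\le r$. Then
\begin{equation}\label{avg}
(D_N,e)\ge\frac{r\|e\|}{\kappa}\sum_{j=1}^Nj^2+s(U_T,\xi)-8\Omega_N\|\xi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $G=A/\ell$ and $\eta_t=\ell^{-1}\bigl(g_t-A(y-U_t/\omega_t)\bigr)$. Then \eqref{rec} reads
\begin{equation}\label{rec2}
U_{t+1}=(2I-G)U_t-U_{t-1}+\omega_t(Gy+\eta_t).
\end{equation}
Define polynomials in $G$ by
$$S_0=0,\quad S_1=I,\quad S_{j+1}=(2I-G)S_j-S_{j-1},\qquad K_j=S_j+2\sum_{i=0}^{j-1}S_i .$$
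Each eigenvalue of $G$ has the form $4\sigma^2$, where $\sigma=\sin(\theta/2)$ and $0<\theta\le\pi/3$. The corresponding eigenvalues of $S_j$ and $K_j$ are $\sin j\theta/\sin\theta$ and $\sin^2(j\theta/2)/\sigma^2$. Since $\cos^2(\theta/2)\ge\frac34$,
\begin{equation}\label{kern}
\|S_j\|\le j,\qquad GS_j^2\preceq\tfrac43I,\qquad 0\preceq K_j\preceq j^2I .
\end{equation}

In sums over $t\ge0$ we write $j=N-t$. Solving \eqref{rec} and \eqref{rec2}, we find
\begin{gather*}
U_T=\sum_{t<T}\omega_tS_{T-t}(Gy+\eta_t),\\
D_N=\sum_{t<N}\omega_tj^2\ell^{-1}g_t=\sum_{t<N}\omega_tK_j(Gy+\eta_t).
\end{gather*}
Let $w_t=sS_{T-t}\xi$ for $t<T$ and $w_t=0$ for $T\le t<N$. Put
$$v_t=\frac{K_jy-w_t}{j^2},\qquad P=\sum_{t<N}\omega_tGK_j,\qquad Z=\sum_{t<T}\omega_tGS_{T-t}.$$
We multiply the first expression for $D_N$ by $p$ and the second one by $y$. This gives the identity
\begin{multline}\label{ident}
(D_N,e)-s(U_T,\xi)\\
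=\sum_{t<N}\omega_tj^2\bigl[\ell^{-1}(g_t,p)+(\eta_t,v_t)\bigr]+(Py,y)-s(Zy,\xi).
\end{multline}

For $t<T$ we have $s\le j$ and $T-t\le j$. Hence \eqref{kern} yields, for all $t<N$,
$$\|w_t\|\le j^2r,\qquad (Gw_t,w_t)\le\tfrac43j^2\|\xi\|^2,\qquad \|y-v_t\|\le\|y\|+r=5r .$$
By Lemma \ref{Lshift} with $u=U_t/\omega_t$, the bracket in \eqref{ident} is at least $r\|e\|/\kappa-\frac12(Gv_t,v_t)$. The inequality $(a+b)^2\le\frac32a^2+3b^2$ and \eqref{kern} give
$$\frac{j^2}2(Gv_t,v_t)\le\frac{3}{4j^2}(GK_j^2y,y)+\frac3{2j^2}(Gw_t,w_t)\le\frac34(GK_jy,y)+2\|\xi\|^2 .$$
As $\omega_t\ge1$, the right-hand side of \eqref{ident} is at least
\begin{equation}\label{almost}
\frac{r\|e\|}{\kappa}\sum_{j=1}^Nj^2+\frac14(Py,y)-s(Zy,\xi)-2\Omega_N\|\xi\|^2 .
\end{equation}

We claim that
\begin{equation}\label{ZP}
s^2Z^2\preceq\tfrac{16}3\Omega_NP .
\end{equation}
On an eigenvector of $G$ the matrices $Z$ and $P$ act as $2Y\tan(\theta/2)$ and $X$, where
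$$Y=\sum_{i=1}^T\omega_{T-i}\sin i\theta,\qquad X=4\sum_{i=1}^N\omega_{N-i}\sin^2(i\theta/2).$$
Since $4\tan^2(\theta/2)\le\frac{16}3\sigma^2$, it suffices to show that $(s\sigma Y)^2\le\Omega_NX$.

Let $s\sigma\le1$. The Cauchy--Schwarz inequality, together with $\omega_{T-i}\le\omega_{N-i}$ and $\sin^2i\theta\le4\sin^2(i\theta/2)$, gives $Y^2\le\Omega_NX$, as required.

Let $s\sigma>1$. The partial sums of $\sum_i\sin i\theta$ do not exceed $1/\sigma$ in absolute value, and $\omega_{T-i}$ is nonincreasing in $i$. So Abel's inequality gives $\sigma|Y|\le\omega_{T-1}$. Moreover, $\Omega_N\ge s\omega_{T-1}$ and
$$X\ge\omega_{T-1}\sum_{i=1}^s(2-2\cos i\theta)
=\omega_{T-1}\Bigl(2s+1-\frac{\sin(s+\frac12)\theta}{\sigma}\Bigr)\ge s\omega_{T-1}.$$
Hence $(s\sigma Y)^2\le(s\omega_{T-1})^2\le\Omega_NX$, and \eqref{ZP} is proved.

From \eqref{ZP} we get
$$s(Zy,\xi)\le\bigl(\tfrac{16}3\Omega_N(Py,y)\bigr)^{1/2}\|\xi\|\le\tfrac14(Py,y)+\tfrac{16}3\Omega_N\|\xi\|^2 .$$
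Substituting this into \eqref{almost}, we obtain \eqref{avg}.
\end{proof}

Inequality \eqref{avg} suggests when to stop. We run \eqref{rec} up to the first $N\ge1$ for which
\begin{equation}\label{stop}
\max_{1\le T\le N}(N-T+1)\|U_T\|\ge\tfrac18r\Omega_N .
\end{equation}
Let $J$ be the largest $t\le N$ with $\omega_t=1$. The averaged momentum direction is
$$d(x)=d_J+d_N .$$
It costs $N$ gradients, its only parameters are $\ell$ and $\delta$, and $\|d(x)\|\le2r$.

The next theorem shows that every run makes a fixed amount of progress, and that long runs make more.

\begin{theorem}\label{Tdir}
Let \eqref{A1} and \eqref{A2} hold and $\|x-x^*\|\ge8r$. Then $N$ is finite, $N\le3J+4$, and
\begin{equation}\label{dir}
(d(x),x-x^*)\ge2^{-12}r^2+\frac{r\|x-x^*\|}{6\kappa}J^2 .
\end{equation}
\end{theorem}

\begin{proof}
Consider the recursion \eqref{rec} continued indefinitely. If $\omega_t=1$, then $\Omega_t=t+1$, and \eqref{avg} with $\xi=0$ gives
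\begin{equation}\label{long}
(d_t,e)\ge\frac{r\|e\|}{\kappa}\cdot\frac{t(2t+1)}{12}\ge\frac{r\|e\|}{6\kappa}t^2 .
\end{equation}
For $t=0$ this is trivial. Since $\|d_t\|\le r$, inequality \eqref{long} fails for large $t$. So there is a first index $T_0\ge1$ with $\omega_{T_0}>1$.

Put $\tau_t=\Omega_t/\omega_t$, so that $1\le\tau_t\le t+1$, and define $T_{i+1}=T_i+\lfloor\tau_{T_i}/2\rfloor$. For each $i$ there is $1\le T\le T_i$ with $\|U_T\|=r\omega_{T_i}$. For this $T$,
$$(T_{i+1}-T+1)\|U_T\|\ge\tfrac12r\Omega_{T_i}.$$
If \eqref{stop} fails at $T_{i+1}$, it follows that $\Omega_{T_i}<\frac14\Omega_{T_{i+1}}$. Then
$$\tfrac34\Omega_{T_{i+1}}<\Omega_{T_{i+1}}-\Omega_{T_i}\le\tfrac12\tau_{T_i}\omega_{T_{i+1}},$$
that is, $\tau_{T_{i+1}}<\frac23\tau_{T_i}$. This cannot happen for all $i$, because $\tau_t\ge1$. Summing the geometric series, we obtain
$$N\le T_0+\tfrac32\tau_{T_0}\le T_0+\tfrac32(T_0+1).$$
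Either $J=N$ or $J=T_0-1$. In both cases $N\le3J+4$.

Finally, let $T$ attain the maximum in \eqref{stop}, and take $\xi=\frac r{128}U_T/\|U_T\|$ in \eqref{avg}. Then
$$(D_N,e)\ge(2^{-10}-2^{-11})r^2\Omega_N,$$
so $(d_N,e)\ge2^{-12}r^2$. Adding \eqref{long} for $t=J$, we get \eqref{dir}.
\end{proof}

\section{Momentum Regularized Newton Method}

The method tries a regularized Newton step at each iterate. If the result fails the test \eqref{test}, it is discarded and the method moves along $-d(x)$.

Given $x_0\in\Rn$ and an accuracy $0<\varepsilon\le\delta/2$, the MRNM starts from $x:=x_0$ and proceeds as follows.
\begin{enumerate}
\item[1.] Compute $z:=\cN(x)$;
\item[2.] if $\|\nabla f(z)\|>m\delta/32$, compute $d(x)$, set $x:=x-2^{-14}d(x)$ and return to 1;
\item[3.] while $\|\nabla f(z)\|>m\varepsilon/2$, set $z:=\cN(z)$;
\item[4.] output $z$.
\end{enumerate}
The method uses no function values, no line search and no estimate of $\|x_0-x^*\|$.

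\section{Complexity of the MRNM}

We come to the main result.

\begin{theorem}\label{Tmain}
There is an absolute constant $C$ with the following property. If $f$ is convex, \eqref{A1} and \eqref{A2} hold, and $\|x_0-x^*\|\le\rho\delta$ with $\rho\ge1$, then the MRNM arrives at step 3, with $z\in B(x^*,\delta/16)$, after at most
\begin{equation}\label{main}
N_0=C\bigl(\rho^2+\sqrt\kappa\,\rho^{3/2}\bigr)
\end{equation}
gradient evaluations and at most $C\rho^2$ regularized Newton steps. After at most $\lceil\log_2\log_2(\delta/\varepsilon)\rceil$ further regularized Newton steps it outputs $z$ with $\|z-x^*\|\le\varepsilon$.
\end{theorem}

\begin{proof}
Let $x_0,x_1,\dots$ be the successive values of $x$, and let $\Delta_s=\|x_s-x^*\|$. Suppose that $\cN(x_s)$ fails \eqref{test}. By part 1 of Theorem \ref{Tlocal}, $\Delta_s>\delta/16=8r$, so Theorem \ref{Tdir} applies at $x_s$. Denote the corresponding index $J$ by $J_s$. From \eqref{dir} and $\|d(x_s)\|\le2r$ we have
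\begin{equation}\label{fejer}
\begin{split}
\Delta_s^2-\Delta_{s+1}^2&\ge2^{-13}\Bigl(2^{-12}r^2+\frac{r\Delta_sJ_s^2}{6\kappa}\Bigr)-2^{-26}r^2\\
&\ge2^{-26}r^2+2^{-16}\frac{r\Delta_sJ_s^2}{\kappa}.
\end{split}
\end{equation}
Therefore the number $S$ of failed tests is at most $2^{26}(\Delta_0/r)^2$.

Now apply the inequality of arithmetic and geometric means to \eqref{fejer}, and use the convexity of $a\mapsto a^{4/3}$:
$$2^{-20}\frac{r^{3/2}\Delta_s^{1/2}}{\sqrt\kappa}J_s\le\Delta_s^2-\Delta_{s+1}^2\le\frac43\Delta_s^{1/2}\bigl(\Delta_s^{3/2}-\Delta_{s+1}^{3/2}\bigr).$$
We divide by $\Delta_s^{1/2}$ and sum over $s<S$. The result is
$$3\sum_{s<S}J_s\le2^{22}\sqrt\kappa\,(\Delta_0/r)^{3/2}.$$

Step 1 is executed $S+1$ times. Together with the test, it needs two gradients each time. The direction $d(x_s)$ needs at most $3J_s+4$ gradients. So the total is at most $6S+2+3\sum J_s$. Since $\Delta_0/r\le128\rho$, we obtain \eqref{main}.

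The remaining assertions follow from part 2 of Theorem \ref{Tlocal} and \eqref{double}.
\end{proof}

Let us compare \eqref{main} with the earlier bounds.

Take $M$ and $\delta=\frac23\frac m{M+2L}$ as in \eqref{polyak}, and let $\|x_0-x^*\|=\rho\delta\ge\delta$. On the boundary of $B(x^*,\delta)$ we have $f-f(x^*)\ge m\delta^2/3$, so by convexity $f(x_0)-f(x^*)\ge\rho m\delta^2/3$. Also $r_0\ge\rho\delta$ and $m_0\le m$. Hence \eqref{polyak} is at least $\frac43Q^2\rho^2$. We may take $\kappa\le Q$. So, up to an absolute constant, \eqref{main} is smaller than \eqref{polyak} by a factor of at least $Q^{3/2}$.

The normalized subgradient method, started at a distance at most $R\ge\delta$, has error $O(\ell R^2/k)$ after $k\ge(R/\delta)^2$ steps. By \eqref{growth}, it halves $R$ in $O((R/\delta)^2+\kappa R/\delta)$ steps, which leads to the bound $O(\rho^2+\kappa\rho)$ quoted in the Introduction. The term $\sqrt\kappa\,\rho^{3/2}$ is the geometric mean of $\rho^2$ and $\kappa\rho$. So \eqref{main} is never of larger order, and for $\kappa>\rho$ it gains the factor $\sqrt{\kappa/\rho}$.

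The constants $m$, $\ell$ and $\delta$ need not be known. The usual search over a logarithmic grid (see, for example, \cite{RA20}) removes them at a logarithmic cost. By a call we mean an evaluation of the derivatives of $f$ at one point.

\begin{corollary}\label{Cfree}
There is a method without parameters which, under the conditions of Theorem \ref{Tmain} and for every $0<\varepsilon\le\delta/2$, has its current approximation in $B(x^*,\varepsilon)$ after
$$O\bigl((1+|\ln\ell|)^2(1+|\ln\delta|)^2N_0+\log_2\log_2(\delta/\varepsilon)\bigr)$$
calls.
\end{corollary}

\begin{proof}
Take $\nu=0$. For each $(i,j)\in\mathbb Z^2$ consider a copy of steps 1 and 2 with $2^i$ and $2^j$ in place of $\ell$ and $\delta$, in which $\nabla f(z)$ is computed but the test is always declared failed. In round $k=1,2,\dots$ this copy makes one call if $(1+|i|)^2(1+|j|)^2$ divides $k$.

The current approximation $\bar z$ is the point with the smallest gradient norm seen so far. Each round ends with the computation of $\cN(\bar z)$ and its gradient. The first $k$ rounds cost $O(k)$ calls.

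Conditions \eqref{A1} and \eqref{A2} remain true for the copy with $\ell\le2^i<2\ell$ and $\delta/2<2^j\le\delta$. By Theorem \ref{Tmain}, this copy produces a point satisfying \eqref{test} within $O(N_0)$ of its own calls. From then on part 2 of Theorem \ref{Tlocal} applies to $\bar z$ in every round.
\end{proof}

If a global bound on the Hessian is known, the MRNM can be combined with the classical restart scheme of \cite{NN85}. Put
\begin{equation}\label{Cdef}
\cC=\min\bigl\{\rho^2+\sqrt\kappa\,\rho^{3/2},\ \sqrt{Q\rho}\bigr\}.
\end{equation}

\begin{corollary}\label{Cmin}
If, in addition to the conditions of Theorem \ref{Tmain}, $\nabla^2f\preceq QmI$ on $\Rn$, then a point satisfying \eqref{test} can be found in $O(\cC)$ calls.
\end{corollary}

\begin{proof}
From a point $z$, the fast gradient method finds in $k$ steps a point $z'$ with $f(z')-f(x^*)\le4Qm\|z-x^*\|^2/k^2$ (see \cite[Section 2.2]{Ne18}). Let $R_i=2^i\delta/16$ and $k_i=\lceil6\sqrt{2^iQ}\rceil$. If $i\ge1$ and $\|z-x^*\|\le R_i$, then after $k_i$ steps $f(z')-f(x^*)\le m\delta R_i/128$. By \eqref{growth}, $\|z'-x^*\|\le R_{i-1}$.

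For $q=1,2,\dots$ start from $x_0$, make consecutive runs of lengths $k_q,\dots,k_1$, apply $\cN$ and check \eqref{test}. The check succeeds at the latest when $2^q\ge16\rho$, that is, within $O(\sqrt{Q\rho})$ calls. It remains to alternate the calls of this scheme with those of the MRNM.
\end{proof}

\section{Lower Complexity Bound}

We consider methods that choose each test point as a measurable function of a random seed and the earlier answers. An answer consists of the value and all derivatives of $f$ at the test point. The output counts as a test point.

The construction below joins the maximum of linear functions of Nemirovski and Yudin \cite{NY83} with Nesterov's tridiagonal quadratic function \cite{Ne18}: each linear piece carries an initial segment of the quadratic. Smoothing by infimal convolution (see \cite{GN15}) and hiding the coordinates by a random rotation (see \cite{WS16}) are established tools.

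\begin{theorem}\label{Tlower}
There is an absolute constant $c>0$ with the following property. Let $m,\delta>0$, $\rho\ge8$, $\kappa\ge1$, $2\le Q\le\infty$, and let $n$ be large enough in terms of $\cC$. For every randomized method and every $x_0\in\Rn$ there is a convex $f\in C^\infty(\Rn)$ with minimizer $x^*$ such that
\begin{enumerate}
\item[1.] $\|x_0-x^*\|=\rho\delta$, condition \eqref{A1} holds with $\ell=\kappa m$, the Hessian is constant on $B(x^*,\delta)$, and $\nabla^2f\preceq QmI$ on $\Rn$;
\item[2.] with probability at least $1/2$, none of the first $\lfloor c\,\cC\rfloor$ test points belongs to $B(x^*,\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
After a shift and scaling, $x_0=0$ and $m=\delta=1$. Let
$$k=\Bigl\lfloor\min\Bigl\{\max\bigl\{\rho^2/32,\ 2^{-12}\sqrt{\kappa-1}\,\rho^{3/2}\bigr\},\ 2^{-9}\sqrt{(Q-1)\rho}\Bigr\}\Bigr\rfloor .$$
We have $Q-1\ge Q/2$, and either $\kappa-1\ge\kappa/2$ or $\sqrt\kappa\,\rho^{3/2}\le\rho^2$. So $k\ge\lfloor c\,\cC\rfloor$ for a suitable absolute $c$. We may assume $k\ge1$, and we prove part 2 for $k$ test points. Put
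$$\gamma=\frac{2k}{\rho^2},\qquad\Lambda=256k,\qquad
\beta=\begin{cases}0,&k\le\rho^2/32,\\ 4096\gamma,&k>\rho^2/32.\end{cases}$$
Since $\rho\ge8$, we have $2\beta\le\Lambda$.

\medskip
\noindent\emph{Step 1. A smoothed maximum.}
Let $\zeta(s)=s^2$ for $|s|\le k$ and $\zeta(s)=2k|s|-k^2$ otherwise. Let $\cI=\{1,\dots,k\}\cup\{2k\}$. For $z=(a,b)\in\RR^{\cI}\times\RR^{2k-1}$, $i\in\cI$ and nonempty $\cJ\subseteq\cI$ define
$$F_i(z)=a_i+\beta\sum_{l<i}\zeta(b_l),\qquad
E_\cJ(z)=\min_{\hat z}\Bigl\{\max_{i\in\cJ}F_i(\hat z)+\frac\Lambda2\|\hat z-z\|^2\Bigr\}.$$
The Moreau envelope $E_\cJ$ is convex and has a $\Lambda$-Lipschitz gradient. If $\hat z=(\hat a,\hat b)$ is the minimizer, this gradient equals $\Lambda(z-\hat z)$ and is a convex combination of the vectors $\nabla F_i(\hat z)$, $i\in\cJ$. Hence $\nabla_aE_\cJ$ lies in the unit simplex. Using $0\le\zeta'(s)/s\le2$ and $2\beta\le\Lambda$, we also get
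\begin{equation}\label{prox}
a_i-\Lambda^{-1}\le\hat a_i\le a_i,\qquad |b_l|/2\le|\hat b_l|\le|b_l| .
\end{equation}
Since $E_\cI\ge E_\cJ$, the same minimizer $\hat z$ satisfies
\begin{equation}\label{same}
\max_{i\in\cI}F_i(\hat z)=\max_{i\in\cJ}F_i(\hat z)\quad\Longrightarrow\quad E_\cI(z)=E_\cJ(z).
\end{equation}

Let $\alpha=2^{-14}k^{-4}$. Denote by $\tilde E_\cJ$ the convolution of $E_\cJ$ with a fixed even $C^\infty$ probability density supported in the ball of radius $\tau\le\alpha/2$ about the origin; $\tau$ is chosen in Step 3. Then $0\preceq\nabla^2\tilde E_\cJ\preceq\Lambda I$, and $\nabla_a\tilde E_\cJ$ lies in the unit simplex.

\medskip
\noindent\emph{Step 2. The function.}
For orthonormal $v_1,\dots,v_{2k}\in\Rn$ put
$$x^*=\gamma^{-1/2}\sum_{l=1}^{2k}v_l,\qquad t_l(x)=\sqrt\gamma\,(v_l,x^*-x)=1-\sqrt\gamma\,(v_l,x).$$
Then $\|x^*\|=\rho$. Fix nondecreasing convex $C^\infty$ functions $\phi,\psi$ on $[0,\infty)$ with
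\begin{gather*}
\phi(s)=s^2/2\ \text{ on }[0,1],\qquad\phi'\le2,\qquad\phi''\le1,\\
\psi=0\ \text{ on }[0,2\rho],\qquad\psi'=2\ \text{ on }[5\rho,\infty),\qquad\psi''\le1/\rho .
\end{gather*}
Let $w(x)=\psi(\|x\|)/(48\rho)$, and define $z(x)=(a(x),b(x))$ by
\begin{gather*}
a_i(x)=t_i(x)-\frac14-\frac i{4k}+\Bigl(3-\frac ik\Bigr)w(x),\qquad 1\le i\le k,\\
a_{2k}(x)=\frac{\phi(\|x-x^*\|)}{48\rho},\qquad b_l(x)=t_l(x)-t_{l+1}(x).
\end{gather*}
From $\psi(s)\ge2s-10\rho$ and $\phi(s)\le2s$ it follows that
\begin{equation}\label{wall}
a_{2k}(x)\le w(x)+\tfrac14,\qquad \|x\|\le24\rho\,(1+w(x)).
\end{equation}
We set
$$f(x)=48\rho\,\tilde E_\cI(z(x)),\qquad f_j(x)=48\rho\,\tilde E_{\{1,\dots,j\}}(z(x)),\quad 1\le j\le k.$$
The function $f_j$ involves only $a_1,\dots,a_j$ and $b_1,\dots,b_{j-1}$. So it is determined by $v_1,\dots,v_j$.

The Jacobian $z'$ satisfies
$$\|z'\|^2\le\Bigl(\sqrt\gamma+\frac{\sqrt k}{8\rho}\Bigr)^2+\frac1{(24\rho)^2}+4\gamma\le\frac{11k}{\rho^2},$$
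and $0\preceq48\rho\nabla^2a_i\preceq I$ for all $i\in\cI$. By the chain rule,
$$\nabla^2f=48\rho\,(z')^T\nabla^2\tilde E_\cI\,z'+48\rho\sum_{i\in\cI}\frac{\partial\tilde E_\cI}{\partial a_i}\nabla^2a_i .$$
Therefore $0\preceq\nabla^2f\preceq(1+2^{18}k^2/\rho)I\preceq QI$.

\medskip
\noindent\emph{Step 3. The function is quadratic on $B(x^*,1)$.}
On this ball
\begin{equation}\label{inball}
w=0,\qquad 0\le a_{2k}\le1,\qquad\sum_lt_l^2\le\gamma .
\end{equation}
For $i\le k$ let $\Sigma_i=\sum_{l\ge i}b_l^2$. We claim that \eqref{inball} implies
\begin{equation}\label{agmon}
t_i\le\tfrac14+\tfrac\beta4\Sigma_i .
\end{equation}
If $\beta=0$, then $\gamma\le1/16$ and the claim is clear. Let $\beta>0$ and $t_i>1/4$. There is $j>k$ with $t_j^2\le\gamma/k\le1/32<t_i^2/2$. Hence
$$\frac{t_i^2}2\le t_i^2-t_j^2=\sum_{l=i}^{j-1}b_l(t_l+t_{l+1})\le2\sqrt{\gamma\Sigma_i},$$
and $t_i\le64t_i^4\le1024\gamma\Sigma_i=\frac\beta4\Sigma_i$. This proves \eqref{agmon}.

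From \eqref{agmon} and $|b_l|\le2\sqrt\gamma$ we obtain
\begin{equation}\label{strict}
a_i+\Lambda^{-1}<a_{2k}+\tfrac\beta4\Sigma_i\quad(i\le k),\qquad|b_l|<k\quad(l<2k).
\end{equation}
The vectors $z$ allowed by \eqref{inball} form a compact set that does not depend on $v_1,\dots,v_{2k}$. Choose $\tau$ so small that \eqref{strict} holds in its $2\tau$-neighborhood. There \eqref{prox} and \eqref{same}, with $\cJ=\{2k\}$, give
$$E_\cI(z)=E_{\{2k\}}(z)=a_{2k}-\frac1{2\Lambda}+\beta'\|b\|^2,\qquad\beta'=\frac\beta{1+2\beta/\Lambda}.$$
Convolution with an even density changes a quadratic function by a constant. So on $B(x^*,1)$
$$f(x)=\text{const}+\tfrac12\|x-x^*\|^2+48\rho\beta'\|b(x)\|^2 .$$
As $b$ is affine and $b(x^*)=0$, the point $x^*$ is the minimizer. The Hessian is constant on the ball and lies between $I$ and $(1+384\rho\beta\gamma)I$. If $\beta>0$, then $k\le2^{-12}\sqrt{\kappa-1}\,\rho^{3/2}$, and
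$$384\rho\beta\gamma\le2^{23}k^2/\rho^3\le\kappa-1 .$$
Part 1 is proved for every choice of $v_1,\dots,v_{2k}$.

\medskip
\noindent\emph{Step 4. One call reveals one vector.}
Let $1\le j\le k$, and suppose that
\begin{equation}\label{hidden}
|(v_l,x)|\le\alpha'\|x\|\quad\text{for all }l\ge j,\qquad\alpha'=\frac{\alpha}{24\sqrt{2k}} .
\end{equation}
We show that $x\notin B(x^*,1)$ and that $f=f_j$ in a neighborhood of $x$.

Let $W=1+w(x)$. By \eqref{wall} and \eqref{hidden}, $|t_l(x)-1|\le\alpha W$ for $l\ge j$. If $x$ were in the ball, we would have $W=1$ and $\sum t_l^2\ge k/4>\gamma$, contrary to \eqref{inball}.

Now let $\|z-z(x)\|\le\alpha$. The definition of $z(x)$, together with \eqref{wall} in the case $i=2k$, gives
$$|b_l|\le3\alpha W\quad(l\ge j),\qquad a_i-a_j\le4\alpha W-\frac W{4k}\quad(i\in\cI,\ i>j).$$
Let $\hat z$ be the minimizer for $\cJ=\{1,\dots,j\}$. We use \eqref{prox}, $\zeta(s)\le2k|s|$ and $\beta\le128k$. For $i\in\cI$, $i>j$, we find
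$$F_i(\hat z)-F_j(\hat z)\le W\Bigl(4\alpha-\frac1{4k}+\frac1{256k}+1536k^3\alpha\Bigr)<0 .$$
By \eqref{same}, $E_\cI(z)=E_\cJ(z)$. Since $\tau\le\alpha/2$, the functions $\tilde E_\cI$ and $\tilde E_\cJ$ agree near $z(x)$, and so $f=f_j$ near $x$.

\medskip
\noindent\emph{Step 5. Random rotation.}
Choose the orthonormal system uniformly at random, independently of the seed. Consider an auxiliary run in which the $j$-th test point $y_j$ is answered with $f_j$ in place of $f$, $j=1,\dots,k$. Then $y_j$ is determined by the seed and $v_1,\dots,v_{j-1}$.

Conditionally on these data, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension $n-j+1$. So the conditional expectation of $(v_l,y_j)^2$ is at most $\|y_j\|^2/(n-k)$. By Markov's inequality and the union bound, \eqref{hidden} holds for all the points $y_1,\dots,y_k$, each with its own index $j$, with probability at least
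$$1-\frac{2k^2}{(\alpha')^2(n-k)} .$$
For large $n$ this is at least $1/2$.

On this event, Step 4 and induction on $j$ show that the run on $f$ has the same test points as the auxiliary run, and that none of them lies in $B(x^*,1)$. By Fubini's theorem, for some fixed orthonormal system the event has probability at least $1/2$ over the seed.
\end{proof}

Taking $Q=\infty$, we see that neither term in \eqref{main} can be improved. Together with Corollary \ref{Cmin}, Theorem \ref{Tlower} shows that for $\rho\ge8$ and $Q\ge2$ the dimension-free complexity of reaching the Newton area is
$$\Theta\Bigl(\min\bigl\{\rho^2+\sqrt\kappa\,\rho^{3/2},\ \sqrt{Q\rho}\bigr\}\Bigr),$$
for deterministic and randomized methods alike.

\section{Concluding Remarks}

Differentiability outside $B(x^*,\delta)$ was assumed only to simplify the notation. Lemma \ref{Lshift} and inequality \eqref{gradlow} hold for arbitrary subgradients, and no property of $\cN(x)$ was used outside the ball. So Theorem \ref{Tmain} is true for every finite convex function satisfying \eqref{A1} and \eqref{A2}, with subgradients in place of gradients and with $\cN(x)=x$ where the Hessian does not exist.

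The absolute constants in our proofs are very large, and we have not tried to reduce them. The results determine the order of complexity; they make no claim about the practical speed of the MRNM, nor about the worst case of the DRNM itself.

The lower bound concerns the number of calls needed to reach the Newton area in high dimension. It does not cover the double logarithmic term, for which we refer to \cite{ASS19}. We also do not know whether the logarithmic factors in Corollary \ref{Cfree} are necessary.

\end{document}
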